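# Pairwise independent errors with tight partial sums: an exact test on the marginal law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which centered, nondegenerate laws are the common marginal of some pairwise independent sequence whose partial sums are bounded in probability without any norming. All laws with finite variance are, and these are exactly the laws for which the sequence can be made triplewise independent. A law with infinite variance is such a marginal if and only if $\sum_j V(\lambda^j)/V(\lambda^{j+1})<\infty$ for every $\lambda>1$, where $V$ is the inverse of $x\mapsto E\min(X^2,x^2)$. This condition is strictly stronger than attraction to the normal law. The sequences can be taken strictly stationary. The same tests decide whether, for some such stationary errors on an equispaced design, the average of $[n^{2/3}]$ nearest neighbors estimates a $C^2$ regression function at an interior point with error $O_P(n^{-2/3})$.

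*Keywords:* Pairwise independence; heavy tails; tight partial sums; slowly varying functions; nearest neighbor regression.

## 1. Introduction

Let $\{X_n;n\ge1\}$ be pairwise independent copies of a centered, nondegenerate random variable $X$, and put $S_n=X_1+\dots+X_n$. Weak laws of large numbers bound the growth of $S_n$ from above. Under mutual independence some growth is unavoidable. Under pairwise independence the terms may cancel so well that $S_n=O_P(1)$, and then $S_n/b_n\to0$ in probability for every norming $b_n\to\infty$. We find all marginal laws for which some sequence achieves this extreme improvement.

Put $H(x)=E\min(X^2,x^2)$. If $EX^2=\infty$, then $H$ is an increasing bijection of $[0,\infty)$, and we write $V$ for its inverse. We prove that a pairwise independent sequence with $S_n=O_P(1)$ exists if and only if either $EX^2<\infty$, or $EX^2=\infty$ and

$$\sum_{j\ge1}\frac{V(\lambda^j)}{V(\lambda^{j+1})}<\infty\quad\text{for every }\lambda>1.\tag{1.1}$$

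A triplewise independent one exists if and only if $EX^2<\infty$. We then apply these tests to nonparametric regression.

## 2. Brief review

In the fixed design model

$$Y_{ni}=f(i/n)+\varepsilon_i,\qquad 1\le i\le n,\tag{2.1}$$

a standard case of the weighted estimators of Stone [11] is

$$\hat f_n(x)=\frac1{k_n}\sum_{i\in\mathcal N_n(x)}Y_{ni}.\tag{2.2}$$

Here $\mathcal N_n(x)$ indexes the $k_n$ design points nearest to $x$, with ties broken to the left.

Tran Dong Xuan et al. [12] proved a weak law for weighted sums, and consistency of weighted estimators, for pairwise independent errors with tails $\asymp x^{-r}\ell(x)$, where $1<r<2$ and $\ell$ is slowly varying. Their example uses (2.2) with $k_n=[n^{2/3}]$. Its errors are a transform of a sequence of Janson [7] whose partial sums, before the transform, are almost surely bounded. This raises the question of how heavy the tails can become before such cancellation is impossible.

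Bounded or tight sums are known for particular marginals. Besides Janson's examples, there are the stationary finite-state sequences of Bradley [4, 5], which can be triplewise independent, and the bounded walk with $\pm1$ steps of Benjamini, Kozma and Romik [2]. Work on general marginals has concentrated on the central limit theorem. Avanzi et al. [1] and Boglioni Beaulieu et al. [3] obtained non-normal limits for $S_n/\sqrt n$, under pairwise and triplewise independence respectively, for large classes of laws with finite variance. Weakley [13] gave stationary counterexamples for symmetric laws with finite variance. We know of no earlier characterization of the marginals that allow tight sums, and of no earlier example with infinite variance.

Three known ideas enter our proofs. Lemma 3.3 is a form of Schmidt's tightness criterion for coboundaries [10]. Lemma 3.6 is the binary rounding of discrepancy theory [9]. Lemma 3.7(a) combines the Walsh-type cancellation of [2] with the differencing of nearly equal weights [8].

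## 3. Preliminaries

Throughout, $X$ has law $\mu$, $EX=0$ and $P(X=0)<1$. We put $G(x)=P(|X|>x)$, so that $H(x)=2\int_0^x tG(t)\,dt$. The letter $C$ denotes a positive constant that may change from line to line. A family of random variables is *tight* if it is bounded in probability. A random variable is *fresh* if it is independent of everything constructed before it. Our constructions are measurable in their data, so they may be applied conditionally.

We often build a family of variables in stages. Suppose that at each stage, given the whole past, any $k$ of the new variables are independent, and the law of each depends only on the past of its own coordinate. Then, by induction, any $k$ coordinates have the same joint law as if all draws had been conditionally independent.

**Definition 3.1.** For $k\ge2$, we write $\mu\in\mathcal T_k$ if some $k$-wise independent sequence with common law $\mu$ has tight partial sums.

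Recall Lévy's condition for attraction to the normal law [6]:

$$x^2G(x)=o(H(x))\quad\text{as }x\to\infty.\tag{3.1}$$

**Lemma 3.2.** (a) *Under (3.1), $H$ is slowly varying, $H(x)\sim E[X^2;|X|\le x]$, $E[|X|;|X|>x]=o(H(x)/x)$ and $E|X|^{7/4}<\infty$.*

(b) *Let $EX^2=\infty$. If (1.1) holds with its terms raised to some power $a>0$, then it holds with every positive power, and (3.1) holds.*

*Proof.* Part (a) is classical [6]. It follows from $xH'(x)/H(x)\to0$ and Karamata's theorem.

For (b), let $\rho_j(\lambda)$ be the $j$th term of (1.1). Then $\rho_j(\lambda)=\prod_{0\le i<m}\rho_{mj+i}(\lambda^{1/m})$, so $\rho_j(\lambda)^{a/m}\le\sum_{0\le i<m}\rho_{mj+i}(\lambda^{1/m})^a$. This gives the first claim. Next, $\rho_j(\lambda)\to0$ gives $\limsup H(2x)/H(x)\le\lambda^2$ for every $\lambda>1$. Since $3x^2G(2x)\le H(2x)-H(x)$, (3.1) follows. ∎

**Lemma 3.3.** *Suppose that for each large $L$ there are $k$-wise independent variables $X_1,\dots,X_N$ with a common law, and a random variable $\beta_L$. Suppose that, as $L\to\infty$, $N\to\infty$, the common law tends weakly to $\mu$, and $\beta_L\to0$ in probability. If the variables $S_n-n\beta_L$ are tight over all $L$ and $0\le n<N$, then there is a strictly stationary sequence $(h_n)_{n\in\mathbb Z}$ whose increments are $k$-wise independent with law $\mu$.*

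*In particular, $\mu\in\mathcal T_k$ if and only if such a sequence $(h_n)$ exists.*

*Proof.* Let $\tau$ be fresh and uniform on $\{0,\dots,N-1\}$. Put $h_i^L=S_{\tau+i}-(\tau+i)\beta_L$ if $0\le\tau+i<N$, and $h_i^L=0$ otherwise. The laws of $h^L$ on $\mathbb R^{\mathbb Z}$ are tight, and each is within $1/N$ of its shift in total variation. Any $k$ distinct increments converge in law to $\mu^{\otimes k}$. Hence any weak limit point will do. ∎

The next two lemmas give the necessary conditions.

**Lemma 3.4.** *If $\mu\in\mathcal T_2$, then (3.1) holds.*

*Proof.* Otherwise $x^2G(x)\ge\gamma H(x)$ along a sequence $x\to\infty$, for some $0<\gamma\le1$. Put $\eta=\gamma/32$, $n=[\eta/G(x)]$, $c=E[X;|X|\le x]$, and

$$A=\sum_{i\le n}(X_i\mathbf 1_{|X_i|\le x}-c),\qquad \Psi=\sum_{i\le n}\operatorname{sgn}(X_i)\mathbf 1_{|X_i|>x},\qquad J=\sum_{i\le n}\mathbf 1_{|X_i|>x}.$$

We have $EJ\to\eta$. Pairwise independence gives $EA^2\le x^2/32$, $EJ(J-1)\le\eta^2$ and $|EA\Psi|\le\eta E|X|$.

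By tightness, $P(|S_n|>\sqrt x)\to0$. So the event $\{J=0,|S_n|\le\sqrt x\}$ eventually has probability at least $1/2$. On it $A=S_n-nc$, whence $|nc|\le\sqrt x+x/4$.

The event $B=\{J=1,|S_n|\le\sqrt x\}$ has probability at least $\eta-\eta^2-o(1)$, and on it $A\Psi\le-x/2$ for large $x$. Also $E[\Psi^2;B^c]\le2\eta^2+o(1)$. By the Cauchy–Schwarz inequality,

$$x^{-1}EA\Psi\le-(\eta-\eta^2)/2+\eta/4+o(1).$$

The left side tends to $0$ and the right side to a negative number, a contradiction. ∎

**Lemma 3.5.** *Let $(h_n)$ be strictly stationary with pairwise independent increments $X_n=h_n-h_{n-1}$. Let $\omega_j:\mathbb R\to[0,1]$ be nonzero on disjoint sets, and put $T_j=\sum_{i=1}^{n_j}\omega_j(X_i)$. Suppose there is $c>0$ such that, for every $K$,*

$$E[T_j;|S_{n_j}|>K]\ge c\,ET_j\quad\text{for all large }j.$$

*Then $\sum_jET_j<\infty$.*

*Proof.* Choose $K$ with $P(|h_0|>K)\le c/4$, and put $T_j'=\sum_{-n_j<i\le0}\omega_j(X_i)$. If $|S_{n_j}|>2K$, then $|h_0|>K$ or $|h_{n_j}|>K$. So by stationarity, $c\,ET_j\le E[T_j+T_j';|h_0|>K]$ for $j\ge j_0$.

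The variable $T=\sum_{j_0\le j\le j_1}(T_j+T_j')$ is a sum of pairwise independent variables with values in $[0,1]$. Thus $\operatorname{Var}T\le ET$, and

$$\tfrac c2ET\le E[T;|h_0|>K]\le\tfrac c4ET+\sqrt{ET}.$$

Hence $ET\le16/c^2$ for every $j_1$. ∎

The remaining lemmas serve the constructions.

**Lemma 3.6.** *Let $R\ge1$. Every centered law on $[-b,b]$ is the law of a variable*

$$\xi=\rho+\sum_{q=1}^Rs_qw_q,\qquad|\rho|\le2^{1-R}b,\quad0\le w_q\le2^{1-q}b,\quad Ew_q^2\le2^{1-q}E\xi^2.$$

*Here $\rho$ is a function of some initial random data, $s_R,\dots,s_1$ are fresh fair signs drawn in this order, and $w_q$ is determined before $s_q$ is drawn.*

*Proof.* A centered law is a mixture of centered laws on at most two points. So it is the law of $a(B-p)$, where $(a,p)$ is random, $0\le a\le2b$, and $B$ is conditionally Bernoulli$(p)$.

Round $p$ without bias to a neighboring multiple $p_R$ of $2^{-R}$. If $p_q$ is an odd multiple of $2^{-q}$, put $p_{q-1}=p_q+s_q2^{-q}$ and $w_q=a2^{-q}$. Otherwise put $p_{q-1}=p_q$ and $w_q=0$. Every $p_q$ has conditional mean $p$, and $p_0\in\{0,1\}$. Take $B=p_0$ and $\rho=a(p_R-p)$. Markov's inequality gives

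$$P(w_q\ne0\mid a,p)\le2^q\min(p,1-p)\le2^{q+1}p(1-p),$$

which yields the last bound. ∎

**Lemma 3.7.** (a) *For $w_1,\dots,w_N\in[0,b]$ there are triplewise independent fair signs $s_i$ with $E\max_n|\sum_{i\le n}s_iw_i|^{1/2}\le25\sqrt b$.*

(b) *For any $N$ centered laws on $[-b,b]$ there are triplewise independent variables $\xi_i$ with these laws and $E\max_n|\sum_{i\le n}\xi_i|^{1/2}\le C\sqrt b$, where $C$ is absolute.*

*Proof.* (a) We use induction on $N$. Split $[0,b]$ into eight equal intervals. Within each, pair off in order the indices whose weights fall there, and give any leftover index a fresh fair sign.

Draw one fresh fair sign $\eta$. Replace each pair $i<i'$ by the single weight $|w_i+\eta w_{i'}|$, placed at $i'$. The new weights are at most $2b$ if $\eta=1$, and at most $b/8$ if $\eta=-1$. Given $\eta$, sign them by the induction hypothesis. If the pair receives the sign $s$, put $s_i=s\operatorname{sgn}(w_i+\eta w_{i'})$, with $\operatorname{sgn}0=1$, and $s_{i'}=\eta s_i$.

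A product of one, two or three distinct signs has mean zero given $\eta$, except for the products $s_is_{i'}=\eta$, which have mean zero too. This proves triplewise independence. Each old partial sum is within $8b$ of a new one, and $\sqrt8+25(\sqrt2+1/\sqrt8)/2<25$.

(b) Use Lemma 3.6 with $2^R\ge N$ and independent initial data. Choose the signs at each stage $q$ by (a), and sum the bounds over $q$. ∎

We now split $\mu$ into bounded pieces, assuming $E|X|^{7/4}<\infty$.

Condition $\mu$ on a bounded positive set and on a bounded negative set. A multiple $\sigma$ of the difference of these two laws has mass $0$ and first moment $1$. Let $\bar\mu$ be the law of $X$ given $|X|\le b_1$, and let $\bar c$ be its mean. There is $\delta\in(0,1]$ such that, for all large $b_1$ and all $|c|\le\delta$,

$$\pi_c=\bar\mu+(c-\bar c)\sigma$$

is a probability law on $[-b_1,b_1]$. It has mean $c$ and is affine in $c$.

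Take increasing thresholds $b_j\ge4^jb_0$, with $b_0$ large. For $j\ge2$ put $B_j=\{b_{j-1}<|x|\le b_j\}$ and $p_j=\mu(B_j)$. Let $\mu_j$ be the measure $2^j\mu|_{B_j}$ plus an atom of mass $1-2^jp_j$, placed at the point $c_j$ that makes $\mu_j$ centered. We have $\int_{B_j}|x|\,d\mu\le b_{j-1}^{-3/4}E|X|^{7/4}$. So for large $b_0$,

$$2^jp_j\le\tfrac12,\qquad|c_j|\le\delta,\qquad\int|x|\,d\mu_j\le2^{-j/2},\qquad\operatorname{Var}\mu_j\le2^{j+1}\int_{B_j}x^2d\mu.\tag{3.2}$$

Let $N\ge2^L$ be a power of two. An *array* consists of variables $Z_{j,i}$ with law $\mu_j$, for $1\le j\le L$ and $1\le i\le2^{-j}N$. Here $\mu_1$ may be any centered law on $[-\delta,\delta]$, possibly depending on $L$. We call row $j$ a *stream*, and $[(i-1)2^j,i2^j)$ its $i$th *slot*. Let $z_j(t)=2^{-j}Z_{j,i}$ on this slot, and put

$$F(t)=\sum_{j\le L}\int_0^tz_j.$$

**Lemma 3.8.** *Let $k\in\{2,3\}$. Suppose that for each large $L$ there is a $k$-wise independent array, and that for some $\beta_L\to0$ in probability the variables $F(t)-t\beta_L$ are tight over all $L$ and $0\le t<N$. Then $\mu\in\mathcal T_k$.*

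*Proof.* Independently of the array, label the sites $1,\dots,N$ in $L$ rounds. In round $j$, sign the unlabeled sites by Lemma 3.7(a) with unit weights, and give label $j$ to those with sign $+1$. Let $D_j$ be the maximal absolute partial sum of these signs. The labels are triplewise independent. The number of sites $\le n$ with label $j$ is within $D_1+\dots+D_j$ of $2^{-j}n$.

Give the $i$th site with label $j$ the value $Z_{j,i}$, extending the stream by fresh variables if needed. Give unlabeled sites the value $0$. These values $X_n'$ are $k$-wise independent, identically distributed and centered. Conditioning on the labels and using (3.2), we get

$$E|X_1'+\dots+X_n'-F(n)|^{1/2}\le C\sum_jj2^{-j/4}.$$

Now use Lemma 3.7(b) conditionally to replace every value $c\in[-\delta,\delta]$ by a variable with law $\pi_c$. The partial sums change by a tight amount. The new common law is centered, and it equals $\mu|_{\{b_1<|x|\le b_L\}}$ plus a multiple of a single $\pi_c$. It therefore tends to $\mu$, and Lemma 3.3 applies. ∎

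## 4. Results

The first theorem settles triplewise independence, and with it the pairwise problem for finite variance.

**Theorem 4.1.** *A centered, nondegenerate law $\mu$ belongs to $\mathcal T_3$ if and only if $EX^2<\infty$. The sequence can then be taken strictly stationary.*

*Proof of necessity.* Take $(h_n)$ from Lemma 3.3. By Lemma 3.4, (3.1) holds. In Lemma 3.5 put $y_j=2^j$, $\omega_j=\mathbf 1_{\{y_j<|x|\le2y_j\}}$ and $n_j=[y_j^2/(32H(y_j))]$.

Given $\omega_j(X_i)=1$, the other variables are pairwise independent with law $\mu$. Truncate them at $y_j$. By Chebyshev's inequality and Lemma 3.2(a), the conditional probability that $|S_{n_j}-X_i|>y_j/2$ is at most $1/2+o(1)$. So Lemma 3.5 applies with $c=1/3$, and it gives $E[X^2/H(|X|);|X|>1]<\infty$.

If $EX^2=\infty$, this is impossible, since for every fixed $x$,

$$E\Big[\frac{X^2}{H(|X|)};|X|>x\Big]\ge\frac{E[X^2;x<|X|\le z]}{H(z)}\to1\quad\text{as }z\to\infty.$$

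*Proof of sufficiency.* Choose the thresholds so that $\operatorname{Var}\mu_j\le\delta^216^{-j}/576$ for $j\ge2$. Take $N=2^L$ and $2^R\ge2Nb_L$. Represent the entries of streams $2,\dots,L$ as in Lemma 3.6, with independent initial data. The remainders $\rho$ contribute at most $1$ to $|F|$.

We choose the signs in rounds $(j,q)$, with $q=R,\dots,1$ for each $j$. In round $(j,q)$ we also sign every slot of stream 1, and add to its entry that sign times

$$\delta'=\delta_{j,q}=\delta\,2^{-j-q/8}/12.$$

These numbers sum to at most $\delta$.

Fix a round, and let $w_i$ be the weight in slot $i$ of stream $j$. Take an odd integer $\kappa\in[2^{j+q/8},2^{1+j+q/8}]$. Put $v_i=[w_i/\delta']$ and $m_i=\kappa v_i^2$. The $m_i$ are pairwise independent, identically distributed and bounded in terms of $j,q$. By Lemma 3.6, $Em_i\le2^{-j-5q/8}\le1/4$.

Call the first slot of stream 1 inside slot $i$ of stream $j$ *server* $i$, and add dummy servers to the right of $N$. For $i=1,2,\dots$ in turn, assign to slot $i$ the first $m_i$ unassigned servers of index at least $i$. Slot $i$ and its servers form a *cluster*. Every remaining slot of stream 1 is a cluster by itself, of weight $\delta'$.

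Draw one fresh variable $\eta$, equal to $-1$ with probability $\kappa/(\kappa+1)$ and to $\kappa$ otherwise. Give the servers of cluster $i$ relative signs $\sigma_a$, uniformly distributed subject to $\sum_a\sigma_a=\eta v_i$. This is possible because $\kappa$ is odd. Since $E\eta v_i=0$ and $E(\eta v_i)^2=m_i$ given the past, these signs are centered and uncorrelated.

Cluster $i$ has weight $w_i+\eta v_i\delta'$, which lies in $[0,\delta']$ if $\eta=-1$. Order the clusters by their left endpoints, and sign them conditionally by Lemma 3.7(a). Let $D$ be the resulting maximal absolute partial sum. If cluster $i$ receives $s$, then slot $i$ gets $s$ and its servers get $s\sigma_a$.

Given the earlier rounds, every product of one, two or three distinct signs of this round has mean zero. For two signs in one cluster this was just shown. In all other cases the product contains a nontrivial product of at most three cluster signs. Hence the array is triplewise independent.

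Fix $t$, lying in slot $i_0$ of stream $j$. Let $\Gamma$ be the largest $n\ge0$ with $\sum_{i_0-n<i\le i_0}m_i\ge n$, where $m_i=0$ for $i\le0$. Suppose that a cluster $i\le i_0$ has a server of index at least $i_0$. Take the least $i'\le i$ such that servers $i',\dots,i_0$ are all assigned. They belong to clusters with indices in $[i',i_0]$, so $\Gamma>i_0-i$. Thus at most $\Gamma$ clusters with servers straddle $t$. The contribution $F_{j,q}(t)$ of the round therefore satisfies

$$|F_{j,q}(t)|\le D+2\delta'+C_{j,q}\Gamma.$$

If $2^a\le\Gamma<2^{a+1}$, then the last $2^{a+1}$ of the variables $\min(m_i,2^a)$, $i\le i_0$, sum to at least $2^a$. By Chebyshev's inequality,

$$P(\Gamma\ge2^A)\le8\sum_{a\ge A}2^{-a}E\min(m_1,2^a)^2.$$

So $\Gamma$ is tight for fixed $j,q$, and $P(\Gamma\ge1)\le32Em_1$. It follows that each $F_{j,q}(t)$ is tight over $L$ and $t$, and that

$$P\big(|F_{j,q}(t)|>3\delta_{j,q}^{1/2}\big)\le\kappa^{-1}+32Em_1+C\delta_{j,q}^{1/4}.$$

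Both the right side and $\delta_{j,q}^{1/2}$ are summable over $(j,q)$. Hence $F(t)$ is tight, and Lemmas 3.8 and 3.3 finish the proof. ∎

The hierarchy stops here, as $\mathcal T_4$ contains no nondegenerate law. Indeed, the variance would be finite by Theorem 4.1. The usual fourth moment argument, that is, truncation and the Paley–Zygmund inequality, then gives $\liminf P(|S_n|>c\sqrt n)>0$ for some $c>0$.

The next theorem is our main result.

**Theorem 4.2.** *A centered law $\mu$ with $EX^2=\infty$ belongs to $\mathcal T_2$ if and only if (1.1) holds. The sequence can then be taken strictly stationary.*

*Proof of necessity.* Again take $(h_n)$ from Lemma 3.3, and note that (3.1) holds. Fix $\lambda>1$, and put

$$y_j=V(\lambda^j),\qquad n_j=[y_j^2/\lambda^j],\qquad\psi_j(x)=x\mathbf 1_{\{y_j<|x|\le y_{j+1}\}}.$$

Write $y,n,\psi$ for these objects. Let $\phi(x)=x\mathbf 1_{|x|\le y}-E[X;|X|\le y]$, and set

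$$A=\sum_{i\le n}\phi(X_i),\qquad\Psi=\sum_{i\le n}\psi(X_i),\qquad U=\sum_{i\le n}\psi(X_i)^2.$$

By Lemma 3.2(a), $EU\sim(\lambda-1)y^2$, while $nE|\psi(X)|$ and $nE|X-\phi(X)|$ are $o(y)$. Pairwise independence now gives $EA^2\le y^2$, $E\Psi A=o(y^2)$, and

$$E|\Psi S_n-\Psi A-U|=o(y^2),\qquad E|\Psi^2-U|=o(y^2).$$

Fix $K$ and put $B=\{|S_n|>K\}$. Since $E[\Psi S_n;B^c]=o(y^2)$,

$$E[U;B^c]=E[\Psi A;B]+o(y^2)\le y\sqrt{E[U;B]}+o(y^2).$$

So $z=E[U;B]/y^2$ satisfies $z+\sqrt z\ge\lambda-1-o(1)$. Hence Lemma 3.5 applies with $\omega_j=\psi_j^2/y_{j+1}^2$ and a constant $c$ depending only on $\lambda$. It gives $\sum_j(y_j/y_{j+1})^2<\infty$, and (1.1) follows from Lemma 3.2(b).

*Proof of sufficiency.* We build the streams from the largest values downward. Each stream sends its Haar coefficients to streams of much smaller values, which cancel them. Condition (1.1) ensures that the receiving streams have enough variance to do this without creating correlations.

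By Lemma 3.2, (3.1) holds and $E|X|^{7/4}<\infty$. Take $b_j=4^jb_0$ and write $H_j=H(b_j)$, for all real $j$. Put $a_j=p_jb_j^2$, so that

$$\int_{B_j}x^2d\mu\le a_j\le16\int_{B_j}x^2d\mu\le16H_j.$$

Stream 1 and the streams with $p_j=0$ are taken to be zero and are ignored.

*Step 1: parameters.* By Lemma 3.2(b), choose integers $e_1<e_2<\cdots$ with the following property. The terms of (1.1) with $\lambda=2^{1/m}$ and $\lambda^j\ge2^{e_m}$, raised to the power $1/m$, sum to at most $2^{-m}$. For each $m$ list the powers of $2^{1/m}$ in $[2^{e_m},2^{e_{m+1}})$, and write the whole list as $H_{x_1}<H_{x_2}<\cdots$. Then $H_{x_{i+1}}/H_{x_i}\to1$, and $\sum_i2^{-a(x_{i+1}-x_i)}<\infty$ for every $a>0$.

Put $d_j=\min_i\max(|j-x_i|,|j-x_{i+1}|)$ and $t_j=[d_j/10]$. The maximum equals $(x_{i+1}-x_i)/2$ plus the distance from $j$ to the midpoint. Also, $(j-d_j,j+d_j)$ contains at most one $x_i$. Therefore

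$$|d_j-d_{j'}|\le|j-j'|,\qquad\sum_j2^{-t_j/16}<\infty,\qquad H_{j+d_j}/H_{j-d_j}\to1.\tag{4.1}$$

It follows that $\gamma_j=H_j^{-1}\sum_{j\le i\le j+d_j}a_i\to0$, and that

$$\epsilon_j=\sup\{\sqrt{\gamma_i}+2^{-t_i/2}:i+d_i\ge j\}$$

decreases to $0$. Define the set of *receivers* of stream $j$ by

$$\mathcal R_j=\{j':2\le j'\le j-d_j,\ a_{j'}\ge2^{-(j-j')/2}H_j\}.$$

By (4.1) and Lemma 3.2(a), $\sum_{2\le j'\le j-d_j}a_{j'}\ge(1-o(1))H_j$. The indices excluded from $\mathcal R_j$ contribute $o(H_j)$ to this sum. So, for $j\ge j_0$,

$$\sum_{j'\in\mathcal R_j}a_{j'}\ge H_j/2,\qquad H_{j+1}\le2H_j,\qquad\epsilon_j\le1.\tag{4.2}$$

We enlarge $j_0$ in Step 5, independently of $L$ and $N$.

*Step 2: cells.* Fix $j$ and put $p=2^jp_j$. Take a power of two $m$ with $1/4<mp\le1/2$. Group the slots of stream $j$ into *cells* of $m$ consecutive slots. The cell length $n_j=m2^j$ satisfies $1/4<n_jp_j\le1/2$.

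Define a law $\nu$ for the entries of one cell. The cell has two *jumps* with probability $\binom m2p^2$, one with probability $mp-m(m-1)p^2$, and none otherwise. Their positions are uniform, and their values are independent with law $\mu(\cdot\mid B_j)$. The other entries equal $c_j$.

Under $\nu$ the entries are pairwise independent with law $\mu_j$, and their absolute values sum to at most $3b_j$. Their sum $Y$ has $E_\nu Y^2\ge b_j^2/64$. Hence

$$\nu_u=(1+uY/E_\nu Y^2)\,\nu$$

is a probability law for $|u|\le b_j/192$. Under $\nu_u$ each entry has mean $u/m$. More generally, if $\phi$ is bounded and $\mu_j$-centered, then $\phi$ of an entry has mean $\langle\phi\rangle u$ for a constant $\langle\phi\rangle$.

Put $\kappa_j=c_0^2b_j^2/n_j$ with $c_0=1/2000$. Then $\kappa_j\ge2c_0^2a_j$.

*Step 3: construction.* Given $L$, take a power of two $N\ge2^L$ exceeding $L\sum_{j\le L}a_j$ and all $2^{t_j+1}n_j$ with $j\le L$. For a dyadic interval $I\subset[0,N)$, let $\chi_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Write $\Delta_Iz=\int z\chi_I$.

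For stream $j$, the *rank* of $I$ is $q=\log_2(|I|/n_j)$. We call $I$ *short* if $q<-t_j$, *medium* if $|q|\le t_j$, and *long* if $q>t_j$.

Let $\theta$ be uniform on $(0,1)$, and write $E_\theta$ for expectation given $\theta$. The variable

$$\eta(\epsilon,\theta)=\epsilon^{-1}\mathbf 1_{\theta\le\epsilon}-1$$

is centered, and its absolute value and variance are at most $1/\epsilon$.

Treat the streams in the order $j=L,\dots,2$. When stream $j$ is reached, the earlier streams have sent *messages*. Each message is a random number attached to a dyadic interval and addressed to one stream. Let $\zeta_I=\zeta_{j,I}$ be the sum of the messages attached to $I$ and addressed to $j$. Step 5 will show that

$$\zeta_I=0\ \text{ if }q\le t_j+1,\qquad E\zeta_I^2\le\kappa_j|I|,\qquad\sum_{I\ni t}\frac{|\zeta_I|}{|I|}\le\Big(\frac{\kappa_j}{2^{t_j+1}n_j}\Big)^{1/2}\ \text{ for all }t.\tag{4.3}$$

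For $I$ of rank $q\ge1$ put

$$\varphi_I=\begin{cases}\kappa_j|I|-E\zeta_I^2,&q\ne t_j+1,\\[4pt]\kappa_j|I|-|I|^2\displaystyle\sum_{I'\supsetneq I}\frac{E_\theta\zeta_{I'}^2-E\zeta_{I'}^2}{|I'|^2},&q=t_j+1.\end{cases}$$

By (4.3), $0\le\varphi_I\le2\kappa_j|I|$. Let $\xi_I=(2^{q/2}\varphi_I)^{1/2}s_I$, where the $s_I\in\{0,\pm1\}$ are fresh, symmetric, and nonzero with probability $2^{-q/2}$. With a fresh fair sign $s$, put

$$v_j=s\sqrt{\kappa_j/N}+\sum_{I:\,q\ge1}(\zeta_I+\xi_I)\frac{\chi_I}{|I|},\qquad u_Q=\int_Qv_j\ \text{ for each cell }Q.$$

Then

$$|u_Q|\le\sqrt{\kappa_jn_j}\,\Big(2+\sqrt2\sum_{q\ge1}2^{-q/4}\Big)\le b_j/192.$$

Given everything so far, draw the cells pairwise independently with laws $\nu_{u_Q}$. To do this, draw the variables $Y_Q-u_Q$ by Lemma 3.7(b), and then draw the cells independently given their sums $Y_Q$. The conditional mean of $z_j$ is $v_j$. The maximal absolute partial sum $D_j$ of the $Y_Q-u_Q$ satisfies $ED_j^{1/2}\le C\sqrt{b_j}$.

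If $j\ge j_0$, stream $j$ now sends the messages

$$M_{j,I}=\begin{cases}\eta(\epsilon_j,\theta)\,\Delta_Iz_j,&I\text{ medium},\\[2pt]\eta(2^{-q/8},\theta_{j,I})\,\Delta_I(z_j-v_j)\,\mathbf 1\{|\Delta_I(z_j-v_j)|\le2^{q/8}b_j\},&I\text{ long},\end{cases}$$

where the $\theta_{j,I}$ are fresh and uniform on $(0,1)$. Each message gets a fresh address $j'\in\mathcal R_j$, chosen with probability proportional to $a_{j'}$. In all other cases $M_{j,I}=0$.

Steps 4 and 5 together form a downward induction on $j$.

*Step 4: second moments.* Call the variables $M_{j,I}\mathbf 1\{\text{address}=j'\}$ *deliveries*. We show that, given $\theta$, they are centered and mutually orthogonal.

Assume this for the streams above $j$. Then $s$ and the variables $\zeta_I$, $\xi_I$ are centered and orthogonal given $\theta$. We have $E(\zeta_I+\xi_I)^2=\kappa_j|I|$. Moreover, the choice of $\varphi_I$ at rank $t_j+1$ makes $\sum_{I\supsetneq Q}E_\theta(\zeta_I+\xi_I)^2/|I|^2$ independent of $\theta$. Parseval's identity gives

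$$E_\theta u_Q=0,\qquad E_\theta u_Q^2=\kappa_jn_j,\qquad Eu_Qu_{Q'}=0\quad(Q\ne Q').\tag{4.4}$$

In particular, each cell has law $\nu$ given $\theta$.

Let $I$ be medium, and write $\Delta_Iz_j=\sum_i\alpha_{I,i}Z_{j,i}$. We claim that, for bounded $\mu_j$-centered $\phi$,

$$E_\theta[\phi(Z_{j,i})\Delta_Iz_j]=\alpha_{I,i}\int x\phi(x)\,d\mu_j.\tag{4.5}$$

The cell $Q$ containing slot $i$ contributes exactly the right side. The other cells contribute

$$\langle\phi\rangle\,E_\theta\Big[u_Q\sum_{Q'\ne Q}\bar\chi_I(Q')u_{Q'}\Big],$$

where $\bar\chi_I(Q')$ is the average of $\chi_I$ over $Q'$. If $q\le0$, all these averages vanish. If $1\le q\le t_j$, the inner sum is $\xi_I-\bar\chi_I(Q)u_Q$, and

$$E_\theta u_Q\xi_I=\bar\chi_I(Q)\kappa_jn_j=\bar\chi_I(Q)E_\theta u_Q^2.$$

This proves (4.5). Taking $\phi(x)=x$, we see that the medium coefficients are orthogonal given $\theta$. By (3.2) we also get

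$$EM_{j,I}^2\le2a_j|I|/\epsilon_j\quad\text{for medium }I.\tag{4.6}$$

Let $\mathcal G_j$ be generated by $\theta$ and everything built for the streams above $j$. Every delivery sent by stream $j$ is centered given $\mathcal G_j$. For long $I$ this follows from its fresh centered factor, which also makes it orthogonal to the other deliveries of stream $j$. For medium $I$ it follows because $\Delta_Iv_j$ is $\xi_I$ or $0$. Two different deliveries of one message have product zero. This completes the induction step.

*Step 5: proof of (4.3) for a receiver $j'$.* Let $j\ge j_0$, $j'\in\mathcal R_j$ and $g=j-j'\ge d_j$. By (4.1), $t_j\le g/10$ and $t_{j'}\le g/5$. Also

$$n_j/n_{j'}\ge\tfrac12\,16^ga_{j'}/a_j\ge2^{7g/2-5}.$$

Messages of stream $j$ have $|I|\ge2^{-t_j}n_j$. So the first part of (4.3) holds for large $j_0$.

For medium $I$ we have $|M_{j,I}|\le3b_j2^{t_j/2}\max(1,2^q)$, and for long $I$ we have $|M_{j,I}|\le2^{q/4}b_j$. Thus

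$$\sum_{I\ni t}|M_{j,I}|/|I|\le C4^{t_j}b_j/n_j\le C4^{t_j}H_j/b_j.$$

The last bound in (4.3), for stream $j'$, is at least

$$c_02^{-t_{j'}/2}a_{j'}/b_{j'}\ge c_02^{3g/2-t_{j'}/2}H_j/b_j.$$

So stream $j$ uses at most a fraction $C2^{-g}$ of this bound. Summing over $g\ge\min_{j\ge j_0}d_j$ proves the third part for large $j_0$.

For the second part, orthogonality and (4.2) give $E\zeta_{j',I}^2\le2a_{j'}\sum_{j>j'}EM_{j,I}^2/H_j$. It suffices to show that

$$\sum_{j>j'}\frac{EM_{j,I}^2}{|I|H_j}\le c_0^2.$$

A stream for which $I$ is long contributes at most $C2^{-t_j/2}$. By (4.6), so does a stream for which $I$ is medium and $a_j<2^{-t_j}H_j$. Among the remaining streams that send a message at $I$, let $j_1$ be the smallest, and let $j=j_1+g$ be any of them. Then

$$2^{t_j+t_{j_1}}\ge n_j/n_{j_1}\ge\tfrac12\,16^ga_{j_1}/a_j\ge2^{3g-t_{j_1}-5}.$$

By (4.1), this forces $g\le d_{j_1}$ when $j_0$ is large. Hence $\epsilon_j\ge\sqrt{\gamma_{j_1}}$, and these streams together contribute at most $2\sqrt{\gamma_{j_1}}$. The whole sum is at most

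$$C\sum_{j\ge j_0}2^{-t_j/2}+2\sup_{j\ge j_0}\sqrt{\gamma_j},$$

which is less than $c_0^2$ for large $j_0$.

*Step 6: pairwise independence.* Entries of one cell are pairwise independent with law $\mu_j$, since the cell has law $\nu$. For entries in different cells of one stream, centered test functions $\phi,\phi'$ have covariance $\langle\phi\rangle\langle\phi'\rangle Eu_Qu_{Q'}=0$.

For streams $j>j'$, it suffices to show that $\phi(Z_{j,i})$ is orthogonal to every $u_{Q'}$ of stream $j'$. The terms $s$ and $\xi_I$ of that stream are centered given $\mathcal G_{j'}$. There remain the deliveries to $j'$ from a stream $j''$.

- If $j''<j$, the delivery is centered given $\mathcal G_{j''}$, which determines $Z_{j,i}$.
- If $j''>j$, conditioning replaces $\phi(Z_{j,i})$ by $\langle\phi\rangle u_Q$. This is orthogonal to every such delivery, by Step 4.
- If $j''=j$ and $I$ is long, the delivery has a fresh centered factor.
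- If $j''=j$ and $I$ is medium, we use $E\eta(\epsilon_j,\theta)=0$ and the fact that (4.5) does not depend on $\theta$.

So the array is pairwise independent. By the choice of $N$, $\beta_L=F(N)/N$ has $E\beta_L^2\le2/L$.

*Step 7: tightness.* Put $\Lambda_I(t)=|I|^{-1}\int_0^t\chi_I\in[0,1/2]$. Every message is received exactly once. So the Haar expansion gives

$$F(t)-t\beta_L=\sum_jR_j(t),\qquad R_j(t)=\sum_{I\ni t}\Lambda_I(t)e_{j,I},\qquad e_{j,I}=\Delta_Iz_j-\zeta_{j,I}+M_{j,I}.$$

Let $j\ge j_0$.

- All short terms vanish unless the interval of rank $-t_j$ containing $t$ contains a whole slot with a jump. This has probability at most $2^{-t_j}$.
- All medium terms vanish if $\theta>\epsilon_j$.
- For long $I$, $e_{j,I}=\xi_I+\Delta_I(z_j-v_j)+M_{j,I}$ and $|\Delta_I(z_j-v_j)|\le4D_j$. So $P(e_{j,I}\ne0)\le2^{-q/2}+2^{-q/8}+C2^{-q/16}$.

All streams share the same $\theta$. Hence, for $J\ge j_0$ and uniformly in $L$ and $t$,

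$$P(R_j(t)\ne0\text{ for some }j\ge J)\le\epsilon_J+C\sum_{j\ge J}2^{-t_j/16}\to0\quad\text{as }J\to\infty.$$

It remains to show that each $R_j(t)$ is tight. For $j\ge j_0$, its terms up to any fixed rank have a bounded sum, and the terms beyond a large rank all vanish with probability close to one. For $j<j_0$, the same argument applies to $\sum_{I\ni t}\Lambda_I(t)\xi_I$, and the rest of $R_j(t)$ is at most $2D_j+4b_j$ in absolute value. Lemmas 3.8 and 3.3 finish the proof. ∎

The last theorem carries these tests over to the estimator (2.2).

**Theorem 4.3.** *Let $\mu$ be centered and nondegenerate, $f\in C^2[0,1]$, $x\in(0,1)$ and $k_n=[n^{2/3}]$. In the model (2.1), there are strictly stationary, pairwise independent errors with law $\mu$ such that*

$$\hat f_n(x)-f(x)=O_P(n^{-2/3})\tag{4.7}$$

*if and only if either $EX^2<\infty$, or $EX^2=\infty$ and (1.1) holds. There are such triplewise independent errors if and only if $EX^2<\infty$. When they exist, one error sequence serves for all such $f$ and $x$.*

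*Proof.* For large $n$, $\mathcal N_n(x)$ is a block of consecutive integers whose midpoint is within $1$ of $nx$. By Taylor's formula the bias is $O(n^{-1}+k_n^2n^{-2})=O(n^{-2/3})$. By stationarity the random part has the law of $(\varepsilon_1+\dots+\varepsilon_{k_n})/k_n$. Since $k_n$ takes every positive integer value, (4.7) is equivalent to tightness of the partial sums. Now apply Theorems 4.1 and 4.2. ∎

For comparison, with mutually independent errors of finite variance the same estimator has error of order $n^{-1/3}$.

## 5. Examples

Let $EX^2=\infty$, and put $\varrho(x)=x^2G(x)/H(x)$. Lévy's condition says that $\varrho(x)\to0$. Condition (1.1) asks for a rate:

*Condition (1.1) holds if $\varrho(x)\ln\ln x\to0$, and it fails if $\liminf\varrho(x)\ln\ln x>0$.*

To see this, put $y_j=V(\lambda^j)$ and $g_j=\ln(y_{j+1}/y_j)$. The series in (1.1) is $\sum_je^{-g_j}$, and

$$\ln\lambda=2\int_{y_j}^{y_{j+1}}\varrho(x)\,\frac{dx}x.$$

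In the first case $g_j/\ln\ln y_j\to\infty$. Since $y_j\ge\lambda^{j/2}$, we get $g_j/\ln j\to\infty$, and the series converges. In the second case let $\varrho(x)\ge c/\ln\ln x$ for large $x$, and take $\lambda=e^c$. For large $j$ we have $cj=\ln H(y_j)\ge c\ln y_j/\ln\ln y_j$. Hence $g_j\le\frac12\ln\ln y_{j+1}\le\ln j$ for large $j$, and the series diverges.

Now consider centered laws with $G(x)\asymp x^{-r}\ell(x)$. For $1<r<2$, Karamata's theorem shows that (3.1) fails. For $r=2$ it shows that (3.1) always holds, and we have two useful families:

- If $\ell(x)=(\ln x)^\gamma$ with $\gamma\ge-1$, then $\varrho(x)=O(1/\ln x)$.
- If $\ell(x)=\exp\{\ln x/(\ln\ln x)^\gamma\}$ with $\gamma>0$, then l'Hôpital's rule gives $\varrho(x)\asymp(\ln\ln x)^{-\gamma}$.

The conclusions are collected in Table 1.

**Table 1.** *Existence of a sequence with tight partial sums when $P(|X|>x)\asymp x^{-r}\ell(x)$*

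| $r$ | $\ell(x)$ | Pairwise independent | Triplewise independent |
|---|---|---|---|
| $1<r<2$ | any | no | no |
| $2$ | $\exp\{\ln x/(\ln\ln x)^\gamma\}$, $0<\gamma\le1$ | no | no |
| $2$ | $\exp\{\ln x/(\ln\ln x)^\gamma\}$, $\gamma>1$ | yes | no |
| $2$ | $(\ln x)^\gamma$, $\gamma\ge-1$ | yes | no |
| $2$ | $(\ln x)^\gamma$, $\gamma<-1$ | yes | yes |
| $r>2$ | any | yes | yes |

The second row shows that attraction to the normal law is not sufficient.

The example in [12] uses $f(x)=3x^2$ and, up to scale, the symmetric law with tail $1/(x^r\max(1,\ln x)+1)$. For $1<r<2$, no stationary pairwise independent errors with this law achieve (4.7). At $r=2$ the variance is still infinite, yet some stationary pairwise independent errors achieve (4.7), and no stationary triplewise independent errors do.
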